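# WHICH SELF-CONCORDANT FUNCTIONS GIVE POLYNOMIAL PATH-FOLLOWING METHODS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse barrier and many kernel functions are self-concordant (SC) near zero but violate the inequality that defines an SC barrier. We determine when the central path of such a function $\psi$ can still be followed in polynomially many steps. We consider linear optimization (LO) and semidefinite optimization (SDO) problems whose slacks are scaled to be at most one, and methods that stay in a neighborhood of the path. A polynomial bound is possible if and only if $\psi(s)$ grows at most like a power of $\log(1/s)$, or equivalently the barrier inequality holds up to such a power. The same criterion holds for problems built from any SC function on a bounded convex set. The lower bound allows arbitrary search directions and step sizes. For the inverse barrier $s^{-r}$ it gives $2^{\Omega(n)}$ steps on LO problems with $n$ constraints and $O(n)$-bit entries, and it shows that the worst-case dependence on the accuracy is $\varepsilon^{-r/2}$ up to logarithmic factors. Large-update methods may leave these neighborhoods. For them we prove an exponential lower bound for the inverse barrier on SDO problems of order three, with damped Newton steps or exact line search.

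**Key words:** *interior-point methods, self-concordant function, kernel function, inverse barrier, lower bounds*

**Mathematics Subject Classification:** *90C05, 90C22, 90C51, 90C60*

---

## 1 Introduction

A barrier method replaces constraints by a function that blows up at the boundary, and follows the resulting curve of minimizers, called the central path. The classical choices are the logarithmic barrier and the inverse barrier of Carroll [5]. Fiacco and McCormick [8] developed both. Nesterov and Nemirovskii [12] explained the success of the logarithm by two inequalities, which in one variable read

$$|\psi'''(s)|\le 2k\,\psi''(s)^{3/2}, \tag{1.1}$$

$$\psi'(s)^2\le \vartheta\,\psi''(s). \tag{1.2}$$

A function satisfying (1.1) is called self-concordant (SC), and one satisfying both is an SC barrier. Together the two inequalities give polynomial iteration bounds for linear optimization (LO) and semidefinite optimization (SDO).

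Zhang, Bai and Ma [15] examined five kernel functions in the sense of [3], including $e^s+e^{1/s}-2e$. All five are SC, but only the logarithmic one has a barrier term satisfying (1.2). The classical construction was therefore unavailable. They applied the kernel to the scaled product of the primal and dual variables instead, so their method still follows the logarithmic central path.

This raises a basic question: is (1.2) needed by the method, or only by its analysis? For the inverse barrier, den Hertog, Roos and Terlaky [9] obtained upper bounds that are not polynomial in the input length. If steps are confined to Dikin ellipsoids, a one-dimensional example gives a nonpolynomial lower bound, but one long step solves that example. We know of no earlier result that decides the question for unrestricted steps.

The known exponential examples address other questions. Allamigeon et al. [1, 2] and Zong, Lee and Yue [16] showed that path-following with SC barriers is not strongly polynomial, using data of exponential bit length. Deza, Nematollahi and Terlaky [6] bent the logarithmic path around a Klee–Minty cube with exponentially many redundant constraints. Megiddo and Shub [10] studied trajectories that start near the boundary.

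In this paper we show that (1.2) is necessary up to logarithmic factors. Our problems are scaled so that the slacks are at most one. Put $\omega(\varepsilon)=\psi(\varepsilon)-\psi(1)$.

1. For SC functions $\psi$, the central path can be followed within a neighborhood in polynomially many steps if and only if $\omega$ is polylogarithmic (Theorem 3.7). The criterion extends to every SC function on a bounded convex set (Theorem 3.8).
2. The square root of $\omega$ governs the number of steps (Theorem 3.2 and Corollary 3.6). The lower bound holds for LO, for any directions and step sizes, and in very wide neighborhoods. It does not require self-concordance.
3. For barriers of inverse-power type, one large update on an SDO problem of order three can take exponentially many damped or exact-line-search Newton steps (Theorem 3.9). No neighborhood is imposed here.

The lower bounds are the main contribution. They use repeated folding, as in Ben-Tal and Nemirovski [4], and the idea from [6] of bending a path by heavily weighted constraints. Here the barrier itself creates the weights. The folds tolerate a fixed error at every level, like a horseshoe map, and this yields the sharp exponent. The upper bound adapts an argument of Dvurechensky and Nesterov [7]. The example for large updates is in the spirit of Powell [14].

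Section 2 introduces central paths and their neighborhoods. Section 3 contains the algorithm and all complexity bounds. Section 4 applies them to particular functions, and Section 5 concludes.

Throughout, $E$ is the identity matrix and $\succeq$ is the Löwner order. For a barrier $\Psi$ we write $\|h\|_x=(h^T\nabla^2\Psi(x)h)^{1/2}$, and $\|\cdot\|_x^*$ is the dual norm. A function of $\varepsilon\in(0,1]$ is *polylogarithmic* if it is $O(\log^p(2/\varepsilon))$ for some $p$.

## 2 Preliminaries

### 2.1 The central path

Consider the SDO problem

$$\min\ c^Tx\qquad\text{s.t.}\qquad S(x):=A_0+\sum_{i=1}^m x_iA_i\succeq0, \tag{2.1}$$

where $c\ne0$ and the $A_i$ are symmetric of order $n$. LO is the diagonal case, with slacks $s_i(x)=a_i^Tx+b_i$.

We call (2.1) *normalized* if its feasible set is bounded and $S(x)\preceq E$ on that set. Any problem with a bounded feasible set can be normalized by scaling. The problem has *depth* $\rho>0$ if $S(x)\succeq\rho E$ for some $x$. Let $R$ be the difference between the largest and smallest feasible objective values. An *$\varepsilon$-solution* is a feasible point whose objective value is within $\varepsilon R$ of the optimum.

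**Definition 2.1.** A *barrier term* is a $C^2$ function $\psi:(0,1]\to\mathbf R$ with $\psi''>0$, with $\psi'<0$ on $(0,1)$, and with $\psi(s)\to\infty$ as $s\to0$. It is *SC* if it is $C^3$ and satisfies (1.1) for some $k$. We put

$$g(s):=-s\psi'(s),\qquad \omega(\varepsilon):=\psi(\varepsilon)-\psi(1)=\int_\varepsilon^1 g(s)\,\frac{ds}{s}. \tag{2.2}$$

The kernel functions in [15] and their barrier parts are barrier terms when restricted to $(0,1]$.

For a normalized problem and $t=1/\mu\ge0$, define

$$\Psi(x):=\mathbf{Tr}\,\psi(S(x)),\qquad f_t(x):=t\,c^Tx+\Psi(x).$$

The minimizers $x(t)$ of $f_t$ form the *central path* of $\psi$.

### 2.2 Self-concordant functions

A convex function of several variables is $k$-SC if it satisfies (1.1) along every line and blows up at the boundary of its domain. Multiplication by $k^2$ makes it 1-SC.

**Lemma 2.2** (Section 4.1 in [11])**.** *Let $f$ be 1-SC on a bounded domain, with minimizer $x^*$, and let $\nu(x)=\|\nabla f(x)\|_x^*$.*

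1. *If $r=\|y-x\|_x<1$, then $y$ is in the domain and $(1-r)^2\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-r)^{-2}\nabla^2f(x)$.*
2. *If $\nu=\nu(x)<1$, then $\|x-x^*\|_x\le\nu/(1-\nu)$ and $f(x)-f(x^*)\le-\nu-\log(1-\nu)$. A full Newton step gives $\nu(x_+)\le\nu^2/(1-\nu)^2$.*

**Lemma 2.3** (Peña and Sendov [13])**.** *There is an absolute constant $k_0$ such that, if $\psi$ is 1-SC on $(0,\infty)$, then $\mathbf{Tr}\,\psi(S)$ is $k_0$-SC on the positive definite matrices.*

Inequality (1.1) says that $(\psi'')^{-1/2}$ is $k$-Lipschitz. Extending this positive $C^1$ function shows that an SC barrier term extends to an SC function on $(0,\infty)$. Hence $\Psi$ is SC, with a constant depending only on $\psi$. Since $(\psi'')^{-1/2}$ must tend to zero at $0$, we also have

$$\psi''(s)\ge(ks)^{-2}. \tag{2.3}$$

### 2.3 Neighborhoods and trajectories

The basic neighborhood of the central path is

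$$\mathcal L(t):=\{x: f_t(x)\le f_t(x(t))+1\}.$$

For LO we also use a much larger one.

**Definition 2.4.** Let $\Gamma\ge1$ and $\delta>0$. A strictly feasible point $x$ is *$\Gamma$-central at $t$* if there are multipliers $u_i$ with

$$\Gamma^{-1}|\psi'(s_i(x))|\le u_i\le\Gamma|\psi'(s_i(x))|,\qquad \Big\|\sum_iu_ia_i-tc\Big\|_\infty\le\Gamma. \tag{2.4}$$

The set $\mathcal N_{\Gamma,\delta}(t)$ consists of all points within $\ell_\infty$-distance $\delta$ of such a point.

This set contains the $\ell_\infty$-ball of radius $\delta$ about $x(t)$. It also contains the analogue of the wide primal-dual neighborhood: for $\psi=-\log$, the first condition in (2.4) reads $\Gamma^{-1}\le u_is_i\le\Gamma$. The next lemma shows that it contains the sublevel neighborhoods as well.

**Lemma 2.5.** *If $f_t(x)\le f_t(x(t))+\Gamma\delta$, then $x\in\mathcal N_{\Gamma,\delta}(t)$. In particular, $\mathcal L(t)\subset\mathcal N_{\Gamma,\delta}(t)$ when $\Gamma\delta\ge1$.*

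*Proof.* Let $x'$ minimize $f_t(\cdot)+\Gamma\|\cdot-x\|_\infty$. Then $\Gamma\|x'-x\|_\infty\le f_t(x)-f_t(x')\le\Gamma\delta$, and $\|\nabla f_t(x')\|_1\le\Gamma$. So $x'$ is $\Gamma$-central with $u_i=|\psi'(s_i(x'))|$. □

**Definition 2.6.** Let $\mathcal N(t)$ be a family of neighborhoods. A *trajectory of accuracy $\varepsilon$ in $\mathcal N$* is a continuous curve $(\hat x(\lambda),\hat t(\lambda))$, $0\le\lambda\le1$, such that

1. $\hat x(\lambda)\in\mathcal N(\hat t(\lambda))$ for all $\lambda$;
2. $\hat t(0)=0$;
3. both $\hat x(1)$ and its target $x(\hat t(1))$ are $\varepsilon$-solutions.

It has *$N$ steps* if $\hat x$ runs through $N$ line segments, possibly pausing while $\hat t$ changes. If the segments are replaced by polynomial arcs of degree at most $\ell$, we speak of *steps of degree $\ell$*.

Nothing is assumed about how the steps are computed, and $\hat t$ need not be monotone.

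## 3 Algorithm and Analysis

### 3.1 An upper bound

The algorithm is given in Figure 1. Its update of $t$ does not use a barrier parameter.

```
Input:
  a 1-SC function Ψ on a bounded domain and its minimizer x(0);
  a final parameter value t̄;
begin
  x := x(0);  t := 0;
  while t < t̄ do
  begin
    t := t + 1/(10 ‖c‖*_x);
    x := x − ∇²Ψ(x)⁻¹ (t c + ∇Ψ(x));
  end
end
```

Figure 1: Short-step algorithm for an SC function.

**Lemma 3.1.** *Let $0<\varepsilon<1$ and $\Delta\ge1$. Suppose that some $(\varepsilon/4)$-solution $x'$ satisfies $\Psi(x')-\min\Psi\le\Delta$. With $\bar t=4\Delta/(\varepsilon R)$, the algorithm produces a trajectory of accuracy $\varepsilon$ in $\mathcal L$ with at most $2+17\sqrt{\Delta\log(20\Delta/\varepsilon)}$ steps.*

*Proof.* Denote the iterates by $(x^j,t_j)$. Suppose the Newton decrement of $f_{t_j}$ at $x^j$ is at most $0.02$. Then that of $f_t$ is at most $0.12$ for $t\in[t_j,t_{j+1}]$. By Lemma 2.2, the Newton step restores the bound $0.02$. The same lemma and convexity show that the trajectory stays in $\mathcal L$.

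For $t\in[t_j,t_{j+1}]$ we have $\|x(t)-x^j\|_{x^j}\le0.137$. Hence

$$\int_{t_j}^{t_{j+1}}\|c\|^*_{x(t)}\,dt\ge\frac{1-0.137}{10}>\frac1{12}. \tag{3.1}$$

The inequality $f_t(x(t))\le f_t(x')$ has two consequences. First, $x(t)$ is an $(\varepsilon/2)$-solution for $t\ge\bar t$. Second, $\Psi(x(\bar t))-\min\Psi\le2\Delta$.

Differentiating $tc+\nabla\Psi(x(t))=0$ gives $\frac{d}{dt}\Psi(x(t))=t(\|c\|^*_{x(t)})^2$. If $t_1<\bar t$, the Cauchy–Schwarz inequality therefore yields

$$\int_{t_1}^{\bar t}\|c\|^*_{x(t)}\,dt\le\sqrt{2\Delta\log(\bar t/t_1)}.$$

The Dikin ellipsoid at $x(0)$ is feasible, so $R\ge2\|c\|^*_{x(0)}$ and $\bar t/t_1\le20\Delta/\varepsilon$. Together with (3.1), this bounds the number of steps.

Finally, the last iterate $x^N$ lies in the Dikin ellipsoid at $x(t_N)$, so $2x(t_N)-x^N$ is feasible. Thus the objective error of $x^N$ is at most twice that of $x(t_N)$. □

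**Theorem 3.2.** *Let $\psi$ be an SC barrier term, and let (2.1) be normalized and of depth $\rho$. Put $\Delta=2+n\,\omega(\rho\varepsilon/4)$. Applied to a suitable multiple of $\Psi$, the algorithm produces a trajectory of accuracy $\varepsilon$ in $\mathcal L$ with $O(\sqrt{\Delta\log(\Delta/\varepsilon)})$ steps. The implied constant depends only on $\psi$.*

*Proof.* Let $x^*$ be optimal and let $S(x^\circ)\succeq\rho E$. The point $x'=(1-\varepsilon/4)x^*+(\varepsilon/4)x^\circ$ is an $(\varepsilon/4)$-solution with $S(x')\succeq(\rho\varepsilon/4)E$. Hence $\Psi(x')-\min\Psi\le n\,\omega(\rho\varepsilon/4)$.

Apply Lemma 3.1 to $k^2\Psi$, where $k\ge1$ is an SC constant of $\Psi$. This scaling only reparametrizes the path and shrinks the neighborhood. □

### 3.2 A family of LO problems

Let $\psi$ be any barrier term. Fix an integer $d\ge1$ and numbers $0<\eta\le1/4$, $\Gamma\ge1$ and $0<\varepsilon<1$. Put

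$$\kappa=1+\eta,\qquad \delta=\frac\eta5,\qquad \beta=\frac1{2\Gamma^2},\qquad G=\Gamma\max\{20,\ |\psi'(\eta/100)|\}.$$

We assume that

$$g(\varepsilon)\ge5120\,\Gamma^3G\,(4\kappa)^d. \tag{3.2}$$

Then $|\psi'(\varepsilon)|>|\psi'(\eta/100)|$, so $\varepsilon<1/400$.

The variables are $x=(v,z_0,y_1,z_1,\dots,y_d,z_d)$. For $j=1,\dots,d$ we impose

$$\begin{array}{llll}
(P_j^\pm)& y_j-\kappa(\pm2z_{j-1}-1)\ge0,\qquad &(Y_j)& 8-y_j\ge0,\\
(U_j)& y_j-z_j\ge0, &(D_j)& 2-z_j\ge0,\\
(Z_j)& 3+z_j\ge0. &&
\end{array} \tag{3.3}$$

We add five more constraints:

$$\begin{array}{llll}
(D_0)& 2-z_0\ge0,\qquad &(H^+)& v+\varepsilon z_0\ge0,\\
(Z_0)& 2+z_0\ge0, &(H^-)& 2v-\beta\varepsilon z_0-5\varepsilon\ge0,\\
(V)& 8-v\ge0. &&
\end{array} \tag{3.4}$$

The slacks $s_i(x)$ are these $n=6d+5$ left-hand sides divided by $20$.

To define the objective, set $\sigma=\beta/(320(4\kappa)^d)$ and $M_{d+1}=0$. For $j=d,\dots,1$, set

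$$q_j=2\kappa M_{j+1}+\sigma,\qquad p_j=4\kappa M_{j+1}+3\sigma,\qquad M_j=4\kappa M_{j+1}+4\sigma.$$

We minimize

$$c^Tx=v+\varepsilon\sum_{j=1}^d(p_jy_j-q_jz_j). \tag{3.5}$$

Every feasible point satisfies $-3\le z_j\le2$, $-5/4\le y_j\le8$ and $2\varepsilon\le v\le8$. All left-hand sides are then below $17$, so the problem is normalized. The point $v=y_j=4$, $z_j=0$ shows that it has depth $1/10$. The norms of the constraint rows differ by a factor less than three.

**Lemma 3.3.** *Let $\bar\varepsilon=\varepsilon/(144\Gamma^2)$. Every $\bar\varepsilon$-solution satisfies $z_0\le-3/2$ and $v\le3\varepsilon$.*

*Proof.* The recursion gives

$$M_1\le\tfrac43\sigma(4\kappa)^d=\beta/240, \tag{3.6}$$

and $M_{j+1}\le M_j/4$. Since $p_j,q_j\le M_j$, the sum in (3.5) has absolute value at most $11\sum_jM_j\le15M_1\le\beta/16$ on the feasible set. Thus $R\le9$ and $\bar\varepsilon R\le\beta\varepsilon/8$.

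Put $v^*=(5-2\beta)\varepsilon/2$. The point with $v=v^*$, $z_0=-2$, and $y_j=8$, $z_j=0$ for $j\ge1$ is feasible. So every $\bar\varepsilon$-solution has $v\le v^*+\beta\varepsilon/4\le3\varepsilon$. On the other hand, $(H^-)$ says that $v\ge v^*+\beta\varepsilon(z_0+2)/2$. Hence $z_0+2\le1/2$. □

### 3.3 Behavior near the central path

Define

$$\mathcal T(z):=\min\{2,\ \kappa(2|z|-1)\},\qquad t_0:=\frac{|\psi'(\varepsilon)|}{40\Gamma}.$$

The next lemma shows that, from $t_0$ onward, the coordinates $z_j$ form an approximate orbit of $\mathcal T$. It also shows that $z_0$ is still near its upper bound at $t_0$.

**Lemma 3.4.** *Let $x$ be $\Gamma$-central at $t$.*

1. *If $t\ge t_0$, then $|z_j-\mathcal T(z_{j-1})|<\delta$ for $j=1,\dots,d$.*
2. *If $v\le8\varepsilon$, then $t>t_0$.*
3. *If $t=t_0$, then $z_0>2-\delta$.*

*Proof.* Denote each multiplier in (2.4) by the label of its constraint. We use the following fact repeatedly:

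$$\text{a constraint with left-hand side at least }\delta\text{ has multiplier at most }G. \tag{3.7}$$

Put $\tau=20t$, $\tau_0=20t_0$ and $w=\tau\varepsilon$. Multiply the last condition in (2.4) by $20$. This gives one equation for each variable, with an error of absolute value at most $G$. We write $e$ for each such error. By (3.2),

$$w\sigma\ge4G\qquad\text{whenever } t\ge t_0. \tag{3.8}$$

*Part 1.* Put $P_j=P_j^++P_j^-$ and $P_{d+1}^\pm=0$. We prove the assertion together with

$$P_j\le wM_j \tag{3.9}$$

by downward induction on $j$. The equations for $z_j$ and $y_j$ are

$$U_j+D_j=wq_j+Z_j-2\kappa(P_{j+1}^+-P_{j+1}^-)-e, \tag{3.10}$$

$$P_j=wp_j-U_j+Y_j+e. \tag{3.11}$$

Assume (3.9) for $j+1$. Then (3.10) gives $U_j+D_j\ge w\sigma-G\ge3G$. By (3.7),

$$0\le\min\{y_j,2\}-z_j<\delta. \tag{3.12}$$

In particular $z_j>-5/4-\delta$, so $Z_j\le G$. Returning to (3.10), we obtain

$$U_j\le w(4\kappa M_{j+1}+\sigma)+2G\le w(4\kappa M_{j+1}+2\sigma).$$

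Now (3.11) gives $P_j\ge w\sigma-G\ge3G$. By (3.7) again,

$$0\le y_j-\kappa(2|z_{j-1}|-1)<\delta. \tag{3.13}$$

Hence $y_j<25/4+\delta$, so $Y_j\le G$. Equation (3.11) then gives $P_j\le wp_j+2G\le wM_j$. This proves (3.9), and the assertion follows from (3.12) and (3.13).

*Part 2.* The equation for $v$ is

$$H^++2H^--V=\tau+e. \tag{3.14}$$

If $v\le8\varepsilon$, then $V\le G$ and the slack of $(H^+)$ is at most $\varepsilon/2$. Thus $H^+\ge|\psi'(\varepsilon)|/\Gamma=2\tau_0$. Since $\tau_0>2G$ by (3.8), we get $\tau\ge2\tau_0-2G>\tau_0$.

*Part 3.* By Part 2, $v>8\varepsilon$. The left-hand side of $(H^-)$ exceeds that of $(H^+)$ by

$$v-(1+\beta)\varepsilon z_0-5\varepsilon\ge v-8\varepsilon>0.$$

As $|\psi'|$ is decreasing, (2.4) gives $H^-\le\Gamma^2H^+$. Then (3.14) yields $3\Gamma^2H^+\ge\tau_0-G\ge\tau_0/2$. Consequently

$$H^+-\beta H^-\ge H^+/2\ge\beta\tau_0/6.$$

The equation for $z_0$ is

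$$D_0=Z_0+\varepsilon(H^+-\beta H^-)-2\kappa(P_1^+-P_1^-)-e.$$

By (3.6) and (3.9), $D_0\ge\beta w(1/6-1/96)-G$. Moreover, $\beta w\ge1280\,w\sigma\ge5120\,G$. So $D_0>G$, and (3.7) gives $2-z_0<\delta$. □

### 3.4 Complexity bounds

**Theorem 3.5.** *Let $\psi$ be a barrier term and assume (3.2). For the LO problem (3.3)–(3.5), every trajectory of accuracy $\varepsilon/(144\Gamma^2)$ in $\mathcal N_{\Gamma,\eta/5}$ has at least $2^d$ steps. If steps of degree $\ell$ are allowed, it has at least $2^d/\ell$.*

*Proof.* The final target $x(\hat t(1))$ is $\Gamma$-central and is an $\bar\varepsilon$-solution. Lemma 3.3 and Part 2 of Lemma 3.4 give $\hat t(1)>t_0$. Let $\lambda_0$ be the last point at which $\hat t=t_0$.

From now on $z_j$ denotes a coordinate of $\hat x(\lambda)$, with $\lambda\in[\lambda_0,1]$. By Lemmas 3.3 and 3.4,

$$z_0(\lambda_0)\ge2-2\delta\ge1,\qquad z_0(1)\le-1.$$

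The map $\mathcal T$ is $2\kappa$-Lipschitz. So Part 1 of Lemma 3.4 gives, on the whole interval,

$$|z_j-\mathcal T(z_{j-1})|\le(2+2\kappa)\delta<\eta .$$

It follows that

$$|z_{j-1}|\ge1\ \Longrightarrow\ z_j\ge1,\qquad\qquad z_{j-1}=0\ \Longrightarrow\ z_j\le-1.$$

Whenever $z_{j-1}$ crosses $[-1,1]$ in either direction, it passes through zero. During that crossing, $z_j$ therefore crosses $[-1,1]$ downward and then upward.

By induction, there are $2^d+1$ successive parameter values at which $z_d$ is alternately at least $1$ and at most $-1$. The zero set of $z_d$ thus has at least $2^d$ components. One polynomial arc of degree $\ell$ meets at most $\ell$ of them. □

The proof works equally for a trajectory that starts at any $t\le t_0$. We now express the bound in terms of $\omega$, for comparison with Theorem 3.2.

**Corollary 3.6.** *Let $\psi$ be a barrier term and $0<\xi<1/2$. There are constants $c_1,c_2>0$ with the following property. Suppose that $0<\varepsilon\le1/2$ and*

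$$K:=\frac{\omega(\varepsilon)}{\log(1/\varepsilon)}\ge c_2.$$

*Then there is a normalized LO problem of depth $1/10$, with $O(\log K)$ constraints, on which every trajectory of accuracy $c_1\varepsilon$ in $\mathcal L$ has at least $c_1K^{1/2-\xi}$ steps.*

*Proof.* Take $\eta=\min\{\xi,1/4\}$ and $\Gamma=5/\eta$. Then $\mathcal L\subset\mathcal N_{\Gamma,\eta/5}$ by Lemma 2.5. By (2.2), some $\varepsilon_1\in[\varepsilon,1)$ has $g(\varepsilon_1)\ge K$.

Let $d$ be the largest integer with $5120\,\Gamma^3G(4\kappa)^d\le K$, and apply Theorem 3.5 with $\varepsilon_1$. The claim follows from $\log2/\log(4\kappa)\ge1/2-\eta$. □

The constants depend on $\psi$ only through an upper bound for $|\psi'(\eta/100)|$.

**Theorem 3.7.** *For an SC barrier term $\psi$, the following are equivalent.*

*(a) The function $\omega$ is polylogarithmic.*

*(b) The ratio $\psi'(s)^2/\psi''(s)$ is polylogarithmic.*

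*(c) On every normalized SDO problem of depth $\rho$, the algorithm reaches accuracy $\varepsilon$ in a number of steps polynomial in $n$ and $\log(1/(\rho\varepsilon))$.*

*(d) For some fixed $\Gamma\ge20$, every normalized LO problem of depth $1/10$ has a trajectory of accuracy $\varepsilon$ in $\mathcal N_{\Gamma,1/20}$ whose number of steps is polynomial in $n$ and $\log(1/\varepsilon)$.*

*Proof.* Theorem 3.2 shows that (a) implies (c). Lemma 2.5 shows that (c) implies (d).

Assume (d). Take $\eta=1/4$, so that (3.2) reads $g(\varepsilon)\ge C5^d$ with a constant $C$. If $g(\varepsilon)\ge5C$, choose the largest admissible $d$. By Theorem 3.5, $2^d$ is bounded by a polynomial in $d$ and $\log(2/\varepsilon)$. Hence $2^d$ is polylogarithmic, and so is $g(\varepsilon)<C5^{d+1}$. Now (2.2) gives (a).

By convexity, $|\psi'(s)|\le2\omega(s/2)/s$. With (2.3), this gives $\psi'(s)^2/\psi''(s)\le4k^2\omega(s/2)^2$. So (a) implies (b).

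Finally, assume $\psi'(s)^2/\psi''(s)\le C\log^p(2/s)$ with $p\ge0$. Integrating $(1/|\psi'|)'=\psi''/\psi'^2$ over $[s/2,s]$ gives $g(s)\le2C\log^p(4/s)$. Again (2.2) gives (a). □

The criterion is not special to functions of one variable. Let $\Phi$ be an SC function on a bounded open convex set $Q$, with minimizer $y^\circ$. Put

$$Q_\varepsilon=y^\circ+(1-\varepsilon)(\overline Q-y^\circ),\qquad \omega_\Phi(\varepsilon)=\max_{Q_\varepsilon}\Phi-\Phi(y^\circ).$$

A *$\Phi$-problem* minimizes a linear function over a bounded set $\{x:\mathcal A_i(x)\in\overline Q,\ i=1,\dots,n\}$, where the $\mathcal A_i$ are affine. Its barrier is $\Psi=\sum_i\Phi\circ\mathcal A_i$. It has depth $\rho$ if some $x$ satisfies $\mathcal A_i(x)\in Q_\rho$ for all $i$.

**Theorem 3.8.** *Theorem 3.2 and Corollary 3.6 hold for $\Phi$-problems, with $\omega_\Phi$ in place of $\omega$. Moreover, the following are equivalent.*

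*(a) The function $\omega_\Phi$ is polylogarithmic.*

*(b) The local barrier parameter $\max_{y\in Q_\varepsilon}(\|\nabla\Phi(y)\|_y^*)^2$ is polylogarithmic.*

*(c) The algorithm reaches accuracy $\varepsilon$ on every $\Phi$-problem of depth $\rho$ in a number of steps polynomial in $n$ and $\log(1/(\rho\varepsilon))$.*

*(d) Every $\Phi$-problem of depth $1/10$ has a trajectory of accuracy $\varepsilon$ in $\mathcal L$ whose number of steps is polynomial in $n$ and $\log(1/\varepsilon)$.*

*Proof.* The function $\Psi$ is SC with the same constant $k$ as $\Phi$. The point $x'$ in the proof of Theorem 3.2 satisfies $\mathcal A_i(x')\in Q_{\rho\varepsilon/4}$. So that proof applies unchanged.

For $y^b\in\partial Q$, the function $\psi(s)=\Phi(y^b+s(y^\circ-y^b))$ is a barrier term. Given $\varepsilon$, choose $y^b$ so that $\omega(\varepsilon)=\omega_\Phi(\varepsilon)$. Convexity gives $|\psi'(s)|\le2\omega_\Phi(s/2)/s$, uniformly in $y^b$.

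Take the problem of Corollary 3.6 for this $\psi$, and put $\mathcal A_i(x)=y^b+s_i(x)(y^\circ-y^b)$. Because that problem is normalized, the resulting $\Phi$-problem has the same feasible set and the same barrier. It also has depth $1/10$. This proves the lower bound, with constants independent of $y^b$.

The two bounds show that (a), (c) and (d) are equivalent. If (b) holds, every function $\psi$ above satisfies (b) of Theorem 3.7 with common constants, and (a) follows.

Conversely, let $y\in Q_\varepsilon$ and $\|h\|_y\le1/(2k)$. Then $y+2h\in\overline Q$, so $y+h\in Q_{\varepsilon/2}$. Hence $\nabla\Phi(y)^Th\le\omega_\Phi(\varepsilon/2)$. Thus $\|\nabla\Phi(y)\|_y^*\le2k\,\omega_\Phi(\varepsilon/2)$, and (a) implies (b). □

### 3.5 Large-update methods

A large-update method replaces $\mu$ by $(1-\theta)\mu$, with $\theta$ fixed, and then minimizes the new function by Newton's method. Its iterates may leave the neighborhoods above, so a separate argument is needed. Consider

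$$\min\ -x_2\qquad\text{s.t.}\qquad \operatorname{diag}\left(\frac12\begin{pmatrix}1+x_1&x_2\\x_2&1-x_1\end{pmatrix},\ \varepsilon(1+\gamma x_1)\right)\succeq0. \tag{3.15}$$

For $0<\gamma,\varepsilon\le1/2$ this problem is normalized and has depth $\varepsilon$. Its feasible set is the unit disc.

**Theorem 3.9.** *Let $r>0$ and $0<\theta<1$. Let $\psi$ be a barrier term with $-\psi'(s)=\Theta(s^{-r-1})$ and $\psi''(s)=\Theta(s^{-r-2})$ as $s\to0$. There is a rational $\gamma\in(0,1/2]$ such that the following holds for all small $\varepsilon$.*

*Put $W=\gamma g(\varepsilon)$ and $t_+=W/(1-\theta)$. Apply Newton's method to $f_{t_+}$ for problem (3.15), starting from the exact center $x(W)$. Use either*

*(i) arbitrary step sizes in $(0,1]$ that preserve strict feasibility, or*

*(ii) exact line search in every step.*

*Then $\Omega(\varepsilon^{-r/(2r+2)})$ steps are needed to reach $\mathcal L(t_+)$.*

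*Proof.* We choose a large constant $M$, then a small $\gamma$, and finally a small $\varepsilon$. Implied constants depend only on $\psi$ and $\theta$, unless they carry a subscript.

Write $\varrho=\|x\|$ and $s=1-\varrho$. Then $\Psi(x)=B(\varrho)+\Psi_1(x)$, where

$$B(\varrho)=\psi\Big(\frac{1-\varrho}2\Big)+\psi\Big(\frac{1+\varrho}2\Big),\qquad \Psi_1(x)=\psi(\varepsilon(1+\gamma x_1)).$$

For small $s$ we have $B=O(s^{-r})$, $B'=\Theta(s^{-r-1})$ and $B''=\Theta(s^{-r-2})$. On the disc,

$$\|\nabla^2\Psi_1\|=O(\gamma W),\qquad \nabla\Psi_1=(-W,0)+O(\gamma W). \tag{3.16}$$

Put $s_*=W^{-1/(r+1)}$ and $p=(W,t_+)$. Write the polar angle of $p$ as $\pi/4+4\zeta$, where $0<\zeta<\pi/16$. Let $\mathcal R$ be the set of strictly feasible points with $s\le Ms_*$ and polar angle in $[\pi/4-\zeta,\ \pi/4+2\zeta]$.

By (3.16), the optimality condition for $x(W)$ gives $s=\Theta(s_*)$ and a polar angle within $\zeta$ of $\pi/4$. So $x(W)\in\mathcal R$.

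*The Newton direction.* Let $h$ be the Newton direction at $x\in\mathcal R$. The Hessian $H$ of $B(\|x\|)$ has radial eigenvalue $B''$ and angular eigenvalue $B'/\varrho$. Both are $\Omega_M(W)$. Hence

$$\|H^{-1}\nabla f_{t_+}\|=O_M(1),\qquad \|H^{-1}\nabla^2\Psi_1\|=O_M(\gamma).$$

For small $\gamma$ this gives $\|h\|=O_M(1)$. By (3.16), the Newton equation becomes

$$Hh=\tilde p-B'x/\varrho,\qquad \|\tilde p-p\|=O_M(\gamma W)\le\zeta W/2.$$

The angle from $x$ to $\tilde p$ lies in $[\zeta,6\zeta]$. So the radial and angular components $\tilde p_1,\tilde p_2$ are positive and of order $\Theta(W)$. In these components,

$$h_1=\frac{\tilde p_1-B'}{B''},\qquad h_2=\frac{\varrho\,\tilde p_2}{B'}>0.$$

In particular, the polar angle increases during the step. Let $\chi=-h_1/h_2$ be the inward slope. For a constant $M_0$ independent of $M$,

$$\begin{aligned}
&-h_1\le O(s),\qquad \chi\le O(s^{-r}/W),\\
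&h_1\ge0\ \text{ if } s\ge M_0s_*,\qquad \chi=\Theta(s^{-r}/W)\ \text{ if } s\le s_*/M_0.
\end{aligned} \tag{3.17}$$

*The steps stay near the circle.* We show that each step starting in $\mathcal R$ stays in the annulus $s\le Ms_*$. If $h_1\ge0$, then $s$ does not increase along the step. Otherwise $s<M_0s_*$. Under rule (i), $s$ then increases by at most $-h_1=O(s)$, which proves the claim for large $M$.

For rule (ii), put $s_1=W^{-2/(2r+1)}$. Then

$$s_1=o(s_*),\qquad s_1^{-r}/W=Ws_1^{r+1}=\sqrt{s_1}.$$

We also maintain the invariant $s\ge\xi s_1$, for a small constant $\xi>0$. It holds at the start. The line through $x$ in direction $h$ has distance $\varrho/\sqrt{1+\chi^2}$ from the origin. So if $\chi>0$, then $s$ increases by at most $\chi^2/2=O(\xi^{-2r}s_1)=o(s_*)$. This proves the claim, provided that the invariant persists.

Suppose that the new point $x_+$, of norm $\varrho_+=1-s_+$, has $s_+<\xi s_1\le s$. Put $b=x_+^Th/\|h\|$. Exact line search gives $B'(\varrho_+)|b|=O(W)$, and therefore

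$$b^2=O(\xi^{2r+2}s_1). \tag{3.18}$$

On the other hand, Pythagoras' theorem gives

$$b^2=\varrho_+^2-\varrho^2+\frac{\varrho^2\chi^2}{1+\chi^2}.$$

If $s\ge2\xi s_1$, then $b^2\ge s-s_+\ge\xi s_1$. If $s<2\xi s_1$, then (3.17) gives $\chi=\Theta(\xi^{-r}\sqrt{s_1})\le1$, so $b^2\ge\chi^2/8=\Omega(\xi^{-2r}s_1)$. Both cases contradict (3.18) when $\xi$ is small. So the invariant persists.

*Counting the steps.* A segment in the annulus has length at most $2\sqrt{2Ms_*}$. The polar angle must increase by at least $\zeta$ before an iterate leaves $\mathcal R$. This takes $\Omega_M(s_*^{-1/2})$ steps, which is the stated order because $W=\Theta(\gamma\varepsilon^{-r})$.

It remains to check that $\mathcal R$ does not meet $\mathcal L(t_+)$. Let $x'=(1-s_*)p/\|p\|$. For $x\in\mathcal R$, (3.16) gives

$$f_{t_+}(x)-f_{t_+}(x')\ge\|p\|(1-s_*-\cos2\zeta)-O(\gamma W)-O(Ws_*)=\Omega(W).$$

This exceeds $1$ for small $\varepsilon$. □

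For $\varepsilon=2^{-L}$, problem (3.15) has input length $O(L)$, and the update takes $2^{\Omega(L)}$ Newton steps.

## 4 Examples

The five kernel functions of [15] are

$$\psi_1=\tfrac{s^2-1}2-\log s,\qquad \psi_2=e^s+e^{1/s}-2e,\qquad \psi_3=\tfrac{s^2-1}2+e^{1/s-1}-1,$$

$$\psi_4=\tfrac{s^2-1}2+\tfrac{(e-1)^2}{e(e^s-1)}-\tfrac{e-1}e,\qquad \psi_5=\tfrac{s^2-1}2+\big(\tfrac1s-1\big)e^{1/s-1}.$$

All functions in Table 1 are SC on $(0,1]$. The upper bounds come from Theorem 3.2. The lower bounds concern trajectories in $\mathcal L$, for a suitable $n$ depending on $\varepsilon$. That $n$ is $O(\log(1/\varepsilon))$ in the second and third rows and $O(1/\varepsilon)$ in the last.

Table 1: Steps to accuracy $\varepsilon$ on normalized problems of depth $1/10$.

| Function | Lower bound (LO) | Upper bound (SDO) | Polynomial |
|---|---|---|---|
| $-\log s$, $\psi_1$ | – | $O(\sqrt n\log\frac n\varepsilon)$ | yes |
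| $\log^p(e/s)$, $p>1$ | $\Omega(\log^{(p-1)/2-\xi}\frac1\varepsilon)$ for each $\xi>0$ | $O(\sqrt n\log^{(p+1)/2}\frac n\varepsilon)$ | yes |
| $s^{-r}$, $r>0$; $\psi_4$ with $r=1$ | $\varepsilon^{-r/2}/\log^{O(1)}\frac1\varepsilon$ | $O(\varepsilon^{-r/2}\sqrt{n\log\frac n\varepsilon})$ | no |
| $e^{1/s}$, $\psi_2$, $\psi_3$, $\psi_5$ | $2^{\Omega(1/\varepsilon)}$ | $2^{O(1/\varepsilon)}\sqrt{n\log(2n)}$ | no |

The lower bounds in the second and last rows follow from Corollary 3.6. The second row shows that (1.2) itself may fail for a polynomial method, so the logarithmic factors in Theorem 3.7 cannot be removed.

For the third row, apply Theorem 3.5 with $\eta=1/d$ and $\Gamma=5d$. Then $(4\kappa)^d\le e\,4^d$, and (3.2) holds as soon as $\varepsilon^{-r}\ge Cd^{\,r+5}4^d$ for a suitable constant $C$. Thus the exponent $r/2$ is sharp for every $r$.

For the inverse barrier we may instead take $\eta=1/4$, $\Gamma=2^d$, and $\varepsilon$ a power of two with $\log(1/\varepsilon)=O(d)$. The problem then has $6d+5$ constraints and rational entries of $O(d)$ bits. It requires $2^d$ steps even in the exponentially wide neighborhood $\mathcal N_{2^d,1/20}$.

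**Remark 4.1.** The construction also applies to the entropy $\psi(s)=s\log s-s$, which does not blow up at zero, if the rows are rescaled and the residual in (2.4) is required to vanish. Fix $\eta=1/4$, $\varepsilon=10^{-3}$ and $\Gamma$. Multiply every slack except those of $(H^\pm)$ by $\alpha\in(0,1)$, and absorb $\alpha$ into its multiplier. Then (3.7) holds with $G=\Gamma\alpha|\psi'(\alpha/400)|$, and the proofs of Lemmas 3.3 and 3.4 and Theorem 3.5 are unchanged. Condition (3.2) holds for some $\alpha=2^{-O(d)}$. So following the entropic path can require $2^d$ steps at constant accuracy.

## 5 Concluding Remarks

We have characterized the SC functions whose central paths can be followed within a neighborhood in polynomially many steps. The characterization covers normalized LO and SDO problems and problems built from an SC function on a bounded set. These functions are exactly those that satisfy the barrier inequality up to logarithmic factors. Of the five kernel functions in [15], only the logarithmic one qualifies. This does not conflict with polynomial bounds for primal-dual kernel methods, which follow the logarithmic path whatever their kernel.

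For large-update methods with the inverse barrier, we obtained an exponential lower bound for SDO under two standard step rules. That proof uses the curvature of the semidefinite cone. We have not settled whether the same large-update methods are exponential for LO.
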